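# A Short Proof of the Accelerated Rates for Minimizing Convex Finite Sums Without Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arjevani, Daniely, Jegelka and Lin showed that an average of $n$ functions, each $L$-smooth and $\mu$-strongly convex, can be minimized at an accelerated rate even if the oracle never reveals which function it has sampled. Their high-probability bounds are $\tilde O((n^2+n\sqrt{L/\mu})\log(1/\delta\epsilon))$ for $\mu>0$ and $\tilde O((n^2+n\sqrt{L/\epsilon})\log(1/\delta\epsilon))$ for $\mu=0$. Their proof combines a quantized gradient estimator with the convergence theories of SVRG and Catalyst. We keep the estimator and replace both theories by one elementary lemma. With one extra averaging step per epoch, a known inner loop divides the classical potential $F(x)-F^*+\frac\mu2\|z-w^*\|^2$ by $1+\sqrt{m\mu/L}$ in expectation, for every epoch length $m$. Both bounds follow with explicit constants. The only outside results used are the inequalities of Hoeffding, Jensen and Markov.

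## 1 Introduction

We consider the finite-sum problem

$$
\min_{w\in\mathbb R^d} F(w):=\frac1n\sum_{i=1}^n f_i(w), \tag{1}
$$

in which every $f_i$ is smooth and convex, and the cost of a method is the number of oracle calls it makes. An *incremental* oracle lets the method choose $i$. A *stochastic* oracle draws $i$ at random and keeps it hidden. In the second model a method cannot pass once through all the functions, so even a single full gradient is hard to obtain.

**Rates without indices.** Arjevani, Daniely, Jegelka and Lin [ADJL20] recover a full gradient exactly, with high probability, by rounding the empirical frequencies of $\tilde O(n^2)$ sampled gradients. Their main result [ADJL20, Theorem 3] is that

$$
\tilde O\Big(\big(n^2+n\sqrt{L/\mu}\big)\log\tfrac1{\delta\epsilon}\Big)
\quad\text{and}\quad
\tilde O\Big(\big(n^2+n\sqrt{L/\epsilon}\big)\log\tfrac1{\delta\epsilon}\Big) \tag{2}
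$$

calls give an $\epsilon$-optimal point with probability $1-\delta$, in the strongly convex and convex cases respectively.

**Where the work lies.** The rounding argument takes a few lines. Nearly all the work behind (2) is in imported results, namely the analysis of SVRG [JZ13] and two analyses of the Catalyst acceleration scheme [LMH15]. *Can the optimization part of the proof be made about as short as the statistical part?*

We show that it can. Our contributions are the following.

- We prove both bounds in (2) from first principles, under the same oracle, with two query points per call and a deterministic budget of calls.
- The optimization part is a single contraction inequality (Lemma 2). It needs no proximal subproblems, estimate sequences, weighted averages or restarts, and one choice of parameters covers all condition numbers.
- The step that makes this possible is to average the momentum point with the new reference point once, at the end of each epoch. The estimator comes from [ADJL20] and the inner loop from [ZTSC21, ZSC21]. Everything we need about either is proved here.

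Section 2 fixes the model, and Section 3 compares our argument with earlier ones. Sections 4 and 5 contain the proof.

## 2 Setup

**Function classes.** For $0\le\mu\le L$, the class $\Sigma^L_\mu$ consists of the sums (1) whose terms are differentiable and satisfy

$$
\frac\mu2\|v-w\|^2\le f_i(v)-f_i(w)-\langle\nabla f_i(w),v-w\rangle\le\frac L2\|v-w\|^2
\qquad (v,w\in\mathbb R^d). \tag{3}
$$

Averaging over $i$ shows that $F$ also satisfies (3). We write $w^*$ for a minimizer and $F^*=F(w^*)$. The method is given a point $w_0$ and a number $\Delta\ge F(w_0)-F^*$.

For $\mu=0$, the class also carries a bound $\|w_0-w^*\|\le R$. This distance is suppressed in (2), but it enters the Catalyst guarantee from which (2) was derived. Some such normalization is necessary, because the substitution $w\mapsto cw$ turns $L$ into $c^2L$ without changing $\Delta$, $\epsilon$ or the number of calls. We display the dependence on $R$, and (2) is the case $R=1$.

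**Oracle.** Given two points $y$ and $x$, the stochastic first-order oracle draws $i$ uniformly from $[n]$, independently of the past. It returns the values and gradients of $f_i$ at both points, but not $i$. This is the oracle $\mathsf S_\nabla$ of [ADJL20] with $B=2$ points, the smallest number for which (2) is claimed.

**Minimax oracle complexity.** We let $\mathfrak M_{\mathcal F}(\epsilon,\delta)$ be the least $N$ for which some method, making at most $N$ calls, returns a point $\hat w$ with $\mathbb P(F(\hat w)-F^*>\epsilon)<\delta$ for every $F\in\mathcal F$. We take $0<\delta<1$ and $0<\epsilon<\Delta$, since for larger $\epsilon$ one can return $w_0$.

Smoothness is used only through the following textbook inequality [Nes04, Theorem 2.1.5].

**Fact 1.** *If $f$ is convex and $L$-smooth, and $h=\nabla f(y)-\nabla f(x)$, then*

$$
\frac{\|h\|^2}{2L}\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
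$$

**Proof.** Convexity at $y$ and smoothness at $x$ give

$$
f(y)+\Big\langle\nabla f(y),\,x+\frac hL-y\Big\rangle\le f\Big(x+\frac hL\Big)\le f(x)+\Big\langle\nabla f(x),\frac hL\Big\rangle+\frac{\|h\|^2}{2L}.
$$

Rearranging the outer terms proves the claim. ∎

## 3 Approaches for Accelerating Finite-Sum Methods

This section explains what the proof borrows and what it removes. None of the results described here is used later.

The proof in [ADJL20] inserts the quantized estimator into SVRG and quotes [JZ13, Theorem 1]. The resulting method then solves the subproblems of Catalyst [LMH15]. Written out in full, this route needs the analysis of an inexact accelerated proximal point method, a schedule of subproblem accuracies and a bound on each warm start. These are needed once for $\mu>0$ and once for $\mu=0$, and the proximal parameter must then be tuned.

We know of no other published proof of (2). One could, however, insert the estimator into a directly accelerated variant of SVRG with epochs of length about $n^2$, so the analyses of those methods are a fair second benchmark. The first such method was Katyusha [All17]. It introduced the idea, which we also use, of cancelling the inner product in Fact 1 by pulling the query point toward the reference point.

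Katyusha, MiG [ZSC18] and BS-SVRG [ZSC20] extract a small contraction from strong convexity at every inner step. They therefore weight the inner iterates geometrically, and their explicit parameter choices distinguish two ranges of the condition number. Loopless Katyusha [KHR19] avoids the weights. Its analysis uses five lemmas and a three-term potential, and its number of full gradients is random. VRADA [SJM20] uses uniform averages and already has a rate per epoch of the same form as ours. Its proof uses an estimate sequence, five lemmas and a growth bound for recursively defined weights.

The closest work is that of Zhou, Tian, So and Cheng [ZTSC21] and of Zhou, So and Cheng [ZSC21]. Our inner step is that of Acc-SVRG-G [ZTSC21], with the parameters of [ZSC21, Theorem 1]. Apart from its strong convexity term, inequality (6) below is the computation behind [ZTSC21, Proposition 4.1]. To obtain a linear rate, [ZSC21] adds a third loop, which runs a block of epochs, averages their reference points and restarts.

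We instead keep the strong convexity term in (6), sum it over the epoch without weights, and use it once, to move the momentum point toward the new reference point. A move of this kind occurs at every step of Nesterov's method [Nes04], whose potential we use, and at every inner step in [KHR19, ZSC20]. Postponing it to the end of the epoch makes each epoch a contraction, with neither geometric weights nor a restart loop. We have not found this form of the argument elsewhere.

## 4 The Quantized Estimator

Fix $x$ and call the oracle $m$ times at $(x,x)$. For $s\in\mathbb R^d$, let $Z_s$ be the number of calls whose gradient equals $s$. The estimator of [ADJL20] is

$$
\hat g(x)=\frac1n\sum_{s:\,Z_s>0}\operatorname{rnd}\Big(\frac{nZ_s}{m}\Big)\,s, \tag{4}
$$

where $\operatorname{rnd}$ rounds to a nearest integer. Computing it requires no indices. We reproduce its short analysis for completeness.

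**Lemma 1.** $\ \mathbb P\big(\hat g(x)\ne\nabla F(x)\big)\le 2n\,e^{-m/(2n^2)}$.

**Proof.** Let $n_s=|\{i:\nabla f_i(x)=s\}|$, so that $\nabla F(x)=\frac1n\sum_s n_s s$. The count $Z_s$ is binomial with parameters $m$ and $p=n_s/n$. Hoeffding's inequality [Hoe63] states that $\mathbb P(|Z_s/m-p|\ge a)\le2e^{-2ma^2}$ for $a>0$. Take $a=1/(2n)$ and a union bound over the at most $n$ vectors with $n_s>0$. Outside an event of the stated probability, $|nZ_s/m-n_s|<1/2$ for all $s$, so every coefficient in (4) rounds to $n_s$. ∎

## 5 Acceleration with Stochastic Oracles

Let $\mu>0$. The method maintains a reference point $x$ and a momentum point $z$. Each epoch makes exactly $2m$ calls.

> **Algorithm 1.** Given positive integers $m$ and $K$, set $\theta=\sqrt{m\mu/L}$ and $x=z=w_0$. Run the following epoch $K$ times, then return $x$.
>
> 1. Compute $g=\hat g(x)$ from $m$ calls, and set $z_0=z$.
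> 2. For $t=0,\dots,m-1$, set
> $$y_t=\frac{x+\theta z_t-g/L}{1+\theta},\qquad z_{t+1}=z_t-\frac{g+h_t}{\theta L},$$
> where $h_t=\nabla f_{i_t}(y_t)-\nabla f_{i_t}(x)$ is obtained from one call at $(y_t,x)$.
> 3. Replace $(x,z)$ by
> $$x^+=\frac1m\sum_{t=0}^{m-1}y_t,\qquad z^+=\frac{z_m+\theta x^+}{1+\theta}.$$

We measure progress by the nonnegative convex function

$$
\Phi(x,z)=F(x)-F^*+\frac\mu2\|z-w^*\|^2 .
$$

Strong convexity of $F$ between any point $y$ and $w^*$ says exactly that

$$
\Phi(y,y)\le\langle\nabla F(y),y-w^*\rangle. \tag{5}
$$

**Lemma 2.** *For any $x$ and $z$, if Steps 2 and 3 are run with $g=\nabla F(x)$ and $z_0=z$, then*

$$
\mathbb E\,\Phi(x^+,z^+)\le\frac{\Phi(x,z)}{1+\theta}.
$$

**Proof.** The updates commute with translations, so assume $w^*=0$ and $F^*=0$. Fix $t$ and put

$$
u=\theta z_t-g/L=(1+\theta)y_t-x .
$$

Then $\theta z_t=u+g/L$ and $\theta z_{t+1}=u-h_t/L$. Since $m\mu=L\theta^2$,

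$$
\frac{m\mu}2\big(\|z_{t+1}\|^2-\|z_t\|^2\big)
=\frac L2\Big\|u-\frac{h_t}L\Big\|^2-\frac L2\Big\|u+\frac gL\Big\|^2
\le\frac{\|h_t\|^2}{2L}-\langle g+h_t,u\rangle .
$$

Let $\mathbb E_t$ denote expectation over $i_t$ given the past, which determines $y_t$ and $u$. We have $\mathbb E_t[g+h_t]=\nabla F(y_t)$. Applying Fact 1 to $f_{i_t}$, and then (5), gives

$$
\begin{aligned}
\frac{m\mu}2\,\mathbb E_t\big[\|z_{t+1}\|^2-\|z_t\|^2\big]
&\le F(x)-F(y_t)-\langle\nabla F(y_t),\,x-y_t+u\rangle\\
&=F(x)-F(y_t)-\theta\langle\nabla F(y_t),y_t\rangle\\
&\le F(x)-F(y_t)-\theta\,\Phi(y_t,y_t).
\end{aligned} \tag{6}
$$

Take full expectations and average over $t$. The left side telescopes to $\frac\mu2(\mathbb E\|z_m\|^2-\|z\|^2)$. On the right, Jensen's inequality lets us replace $y_t$ by the mean $x^+$. Hence

$$
\mathbb E\big[\Phi(x^+,z_m)+\theta\,\Phi(x^+,x^+)\big]\le\Phi(x,z).
$$

By convexity of $\Phi(x^+,\cdot)$, the quantity in brackets is at least $(1+\theta)\Phi(x^+,z^+)$. ∎

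The lemma places no restriction on $m$. We may therefore take $m$ to be the sample size that Lemma 1 requires, and this gives the main theorem.

**Theorem 1** ([ADJL20, Theorem 3], with explicit constants). *For $\mu>0$, let*

$$
K=\Big\lceil\Big(1+\frac1n\sqrt{\frac L\mu}\Big)\log\frac{4\Delta}{\delta\epsilon}\Big\rceil,
\qquad
m=\Big\lceil2n^2\log\frac{4nK}{\delta}\Big\rceil .
$$

*Then*

$$
\mathfrak M_{\Sigma^L_\mu}(\epsilon,\delta)\le2mK=\tilde O\Big(\big(n^2+n\sqrt{L/\mu}\big)\log\frac{4\Delta}{\delta\epsilon}\Big).
$$

*For $\mu=0$, with $\lambda=\epsilon/R^2$,*

$$
\mathfrak M_{\Sigma^L_0}(\epsilon,\delta)\le\mathfrak M_{\Sigma^{L+\lambda}_\lambda}(\epsilon/2,\delta)=\tilde O\Big(\big(n^2+n\sqrt{LR^2/\epsilon}\big)\log\frac{8\Delta}{\delta\epsilon}\Big).
$$

In each case, $\tilde O$ hides only an absolute constant and the factor $\log(4nK/\delta)$, where $K$ is the number of epochs. A factor of this form is also suppressed in [ADJL20], as the proof of Lemma 4 there shows.

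**Proof.** Let $\mu>0$ and run Algorithm 1. Write $\Phi_k$ for the potential after $k$ epochs. Strong convexity gives $\frac\mu2\|w_0-w^*\|^2\le\Delta$, so $\Phi_0\le2\Delta$.

Let $E_k$ be the event that the first $k$ gradient estimates are exact. It is contained in $E_{k-1}$ and is determined before Step 2 of epoch $k$. Applying Lemma 2 conditionally on the history at that moment yields

$$
\mathbb E[\Phi_k\mathbf 1_{E_k}]\le\frac{\mathbb E[\Phi_{k-1}\mathbf 1_{E_{k-1}}]}{1+\theta}.
$$

By Lemma 1, a union bound over the epochs and Markov's inequality, the output $\hat w$ satisfies

$$
\mathbb P\big(F(\hat w)-F^*>\epsilon\big)
\le\mathbb P(E_K^c)+\frac{\mathbb E[\Phi_K\mathbf 1_{E_K}]}{\epsilon}
\le2nKe^{-m/(2n^2)}+\frac{2\Delta}{\epsilon(1+\theta)^K}.
$$

The first term is at most $\delta/2$ by the choice of $m$. Since $m\ge n^2$, we have $1/\theta\le\frac1n\sqrt{L/\mu}$, and therefore

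$$
K\log(1+\theta)>\frac K{1+1/\theta}\ge\log\frac{4\Delta}{\delta\epsilon}.
$$

So the second term is less than $\delta/2$, which proves the first bound.

For $\mu=0$ we use the standard regularization (see, e.g., [WS16, Section 2]). Add $\frac\lambda2\|w-w_0\|^2$ to every $f_i$ and call the resulting average $G$. The added term does not depend on $i$, so one call for $F$ simulates one call for $G$. Also $G(w_0)-G^*\le F(w_0)-F^*\le\Delta$, so $G\in\Sigma^{L+\lambda}_\lambda$ with the same $\Delta$. If $G(\hat w)\le G^*+\epsilon/2$, then

$$
F(\hat w)\le G(\hat w)\le G(w^*)+\frac\epsilon2\le F^*+\frac{\lambda R^2}2+\frac\epsilon2=F^*+\epsilon .
$$

The condition number of $G$ is at most $1+LR^2/\epsilon$, so the second bound follows from the first. ∎

## 6 Discussion and Future Work

The proof gives a direct reading of (2). An exact gradient costs $m\approx n^2$ calls. Spending another $m$ calls divides the potential by $1+\sqrt{m\mu/L}$, so a constant-factor gain costs $O(m+\sqrt{mL/\mu})$ calls. The argument also uses slightly less than the theorem assumes: the $f_i$ need only be convex and smooth, provided that $F$ is strongly convex.

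We have simplified the proof of the upper bounds and have not narrowed the gap to the lower bound $\tilde\Omega(n^2+\sqrt{nL/\mu}\log(1/\epsilon))$ recorded in [ADJL20], which builds on [Arj17, WS16]. Algorithm 1 also needs two points per call in order to form $h_t$. The question raised in [ADJL20] about oracles with one point per call is not addressed here.
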